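# Identifying interventions that change the causal ordering of a set of equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect intervention on a set of equations removes some equations and fixes some variables. If Simon's causal ordering algorithm does not match these to each other, the intervention can reverse causal relations and create or break feedback loops. Can its effect be predicted from observations of the undisturbed system? We answer this question for nonparametric reversible equations with hidden confounders and noise of arbitrary dimension. We give a graphical criterion, decidable in polynomial time, and prove that it is necessary and sufficient for identifiability. It covers every structurally solvable perfect intervention and every set of outcomes. For interventions that preserve the causal ordering it reduces to the hedge criterion. If the observed system has neither confounding nor feedback, then every effect is identifiable, and a determinant replaces the product in the truncated factorization formula.

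## 1 Introduction

A physical law or a market equation does not say which of its variables is the effect. That is decided by the other equations, through the causal ordering of Simon (1953). An experiment that removes one equation can therefore change the direction in which the others act. This happens when a membrane is voltage-clamped, when a tax is adjusted to hold a price, and when a dose is titrated until a biomarker reaches its target. Dash (2005) showed that a graph learned from equilibrium data can give wrong predictions for such experiments.

Blom, van Diepen and Mooij (2021) explained this failure. In their framework an intervention names both the equations that it removes and the variables that it fixes. They proved that the causal ordering graph tells which variables can respond, provided that the targets form a cluster of that graph. This leaves the quantitative question open for the interventions that caused the difficulty: when does the observational distribution determine their effects?

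We give a necessary and sufficient condition for systems whose equations can be run in every structurally possible direction. The following example shows what is at stake.

**Example 1.** Consider the bathtub of Iwasaki and Simon (1994) at equilibrium. On a logarithmic scale, its variables are the drain size $X_K$, inflow $X_I$, outflow $X_O$, pressure $X_P$ and depth $X_D$. We leave the mechanisms unspecified:
$$
\begin{aligned}
&f_K:\ X_K=U_K, \qquad f_I:\ X_I=U_I,\qquad f_D:\ X_O=a(X_I,U_1),\\
&f_O:\ X_O=b(X_K,X_P,U_2),\qquad f_P:\ X_P=c(X_D,U_3).
\end{aligned}
$$
The unknown functions $a,b,c$ are increasing diffeomorphisms of $\mathbb R$ in each endogenous argument. The noise in the balance equation $f_D$ allows for leakage. Causal ordering gives $X_I\to X_O\to X_P\to X_D$ and $X_K\to X_P$. Now hold the depth at $\xi$ with a hose. This removes $f_D$, and the ordering becomes $X_D\to X_P\to X_O\leftarrow X_K$.

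*Without confounding.* If the noise terms are independent, then under the regularity conditions of Theorem 8 the density of $(X_K,X_P,X_O)$ in this experiment is
$$
p(x_K)\,\Big|\frac{\partial}{\partial x_P}\mathbb P(X_D\le \xi\mid x_P)\Big|\,\Big|\frac{\partial}{\partial x_O}\mathbb P(X_P\le x_P\mid x_O,x_K)\Big| .
$$
Every term refers to the undisturbed bathtub.

*With confounding.* Suppose that an unobserved temperature enters both $f_O$ and $f_P$. By Theorem 7, the distribution of the outflow in the experiment is still identifiable. The distribution of the pressure, which now causes the outflow, is not.

### 1.1 Reversible systems of constraints

A bipartite graph $\mathcal B$ has equation vertices $F$ and variable vertices $V\cup W$. The endogenous variables $V$ are real-valued and observed. The exogenous variables $(U_w)_{w\in W}$ are hidden and independent, and take values in arbitrary standard Borel spaces. Equation $f$ is adjacent to $V(f)\subseteq V$ and $W(f)\subseteq W$, and reads
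$$\phi_f(x_{V(f)},U_{W(f)})=0 .$$
Here $\phi_f$ is real-valued, measurable, and continuously differentiable in $x$.

A pair $(F',V')$ with $F'\subseteq F$ and $V'\subseteq V$ is *matchable* if its induced subgraph has a perfect matching. If $(F,V)$ is matchable, causal ordering partitions it into *clusters* (Appendix A.1). We denote a cluster by its set of variables $J$ and write $F_J$ for its equations. Clusters with $|J|>1$ are feedback loops.

Join two equations if they share an exogenous variable. The connected components of a set $D\subseteq F$ under this relation are its *districts*, and $D$ is *connected* if it has one district. We assume throughout that:

- $(F,V)$ is matchable;
- every equation has an exogenous variable that enters no other equation;
- every $F_J$ is connected.

The last condition permits dependent noise inside feedback loops. It is vacuous when the observed system has no loops.

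**Definition 1.** A system is *reversible* if there is $\delta>0$ such that every matchable pair $(F',V')$ has a sign $\sigma\in\{-1,1\}$ with the following property. For all exogenous values $\mathbf u$, all $x_{V\setminus V'}$ and all offsets $z_f\in(-\delta,\delta)^{V(f)}$, the equations
$$\phi_f(x_{V(f)}+z_f,\mathbf u_{W(f)})=0,\qquad f\in F',$$
have exactly one solution $x_{V'}$, and their Jacobian determinant at this solution has sign $\sigma$.

The system is *positive* if the solution of each cluster $J$ has a strictly positive, jointly measurable conditional density $q_J$, for all values of $V(F_J)\setminus J$ and of the exogenous variables that $F_J$ shares with other equations.

Thus every subsystem that is structurally solvable is uniquely solvable, and stays so under small calibration errors. The signs need not be known. If the graph on $V\cup F$ is a forest, as for the bathtub, then every matchable subsystem is triangular. In that case it suffices that each equation is uniquely solvable for each of its variables, with a partial derivative of fixed sign. On any graph, generic linear systems and their uniformly $C^1$-small perturbations are reversible.

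**Definition 2.** Let $S\subseteq F$ and $T\subseteq V$ be such that $(F\setminus S,V\setminus T)$ is matchable. The intervention $\mathrm{do}(S,T,\xi)$ removes the equations $S$ and sets $x_T=\xi$. Its effect on a nonempty set $Y\subseteq V\setminus T$ is *identifiable* if any two positive reversible systems with graph $\mathcal B$ and the same distribution of $X_V$ have the same distribution of $X_Y$ after the intervention.

### 1.2 Related work and contributions

For acyclic structural causal models, the identification method of Tian and Pearl (2002) was proved complete by Shpitser and Pearl (2006) and by Huang and Valtorta (2006). Forré and Mooij (2019) extended the method to cyclic models. In these works, an intervention on a variable removes that variable's own equation.

Druzdzel and van Leijen (2001) studied when mechanisms in discrete Bayesian networks can be reversed. The closest work to ours is that of Mooij (2026), who develops a do-calculus for the bipartite models of Blom et al. (2021) without assuming reversibility. His Example 23 notes that this calculus gives no relation between the observed bathtub and the intervention of Example 1.

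Our contribution is a complete identification criterion for all interventions in Definition 2. Its positive part shows how far reversibility allows one to go beyond invariance arguments. Its negative part exhibits two obstructions that do not arise when the causal ordering is preserved.

The proofs use several known ideas.

- The factorization into districts is due to Tian and Pearl (2002).
- Giving each district its own copy of a variable comes from the theory of path-specific effects (Shpitser, 2013; Shpitser and Tchetgen Tchetgen, 2016). Our condition (C3) is related to Shpitser's recanting districts.
- Inverting a single monotone random equation is the calculation behind fiducial distributions (Fisher, 1930) and the duality of Siegmund (1976). Lemma 11 is a formula of Kac–Rice type (Azaïs and Wschebor, 2009).
- The combinatorics in Appendix A.2 goes back to Lovász (1970).
- The random signs in Lemma 14 adapt the parity construction of Shpitser and Pearl (2006).

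## 2 The query graph

Fix an intervention and an outcome set $Y$. Apply causal ordering to $(F\setminus S,V\setminus T)$. Let $A$ be the set of variables that are ancestors of $Y$ in this ordering, including $Y$, and let $R$ be the set of equations matched to $A$. The endogenous variables of $R$ lie in $A\cup T$. After the intervention, $X_A$ is obtained by solving $R$ for $A$.

From now on, *cluster* always means a cluster of the observed system.

### 2.1 Tight sets

**Definition 3.** The *query graph* has variables $A$ and *nodes* $N=R\cup\{o\}$. Each equation is adjacent to its variables in $A$, and the *observer* $o$ is adjacent to $Y$. Write $N(u)$ for the set of nodes adjacent to $u$. The *interior* of $K\subseteq N$ is
$$\operatorname{int}K=\{u\in A: N(u)\subseteq K\}.$$
A nonempty set $K$ is *tight* if $|\operatorname{int}K|=|K|-1$.

A tight set of equations acts as a single equation once its interior variables have been eliminated. Tight sets can be found by causal ordering.

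**Lemma 4.** Every nonempty $B\subseteq N$ lies in a smallest tight set $\langle B\rangle$. For each $g\in B$, the pair $(N\setminus\{g\},A)$ has a perfect matching. If the query graph is oriented by any such matching, then $\operatorname{int}\langle B\rangle$ is the set of variables that can be reached from $B$ by a directed path.

### 2.2 Hedges and tied clusters

Let $D\subseteq F$ be a union of clusters. A cluster $J$ of $D$ is *terminal* in $D$ if no variable of $J$ occurs in $D\setminus F_J$.

**Definition 5.** A *hedge* for a district $C$ of $R$ is a connected union of clusters $D\supsetneq C$ in which every terminal cluster contains an equation of $C$.

If $C$ is not a union of clusters, then the clusters that meet $C$ form a hedge. Hence, in the absence of hedges, $R$ and its districts are unions of clusters. The next definition applies in that case.

**Definition 6.** Let $J$ be a cluster in a district $C$ of $R$. It is *loose* if it has a variable $v$, called its *exit*, such that

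1. the variables in $J\setminus\{v\}$ are not in $T\cup Y$ and do not occur in $R\setminus F_J$, and
2. $v$ does not occur in $C\setminus F_J$.

Otherwise $J$ is *tied*. A variable in $A$ is *free* if it is an exit or belongs to no cluster of $R$. For $J\subseteq A$ we write $N^+(J)=\bigcup_{u\in J}N(u)\setminus F_J$.

A cluster with one variable is tied exactly when that variable also occurs in another equation of the same district.

## 3 The effects of perfect interventions

### 3.1 A complete criterion

**Theorem 7.** The effect of $\mathrm{do}(S,T,\xi)$ on $Y$ is identifiable if and only if the following three conditions hold.

- **(C1)** No district of $R$ has a hedge.
- **(C2)** Every tied cluster $J$ satisfies $J\subseteq A$ and $J\cap\operatorname{int}\langle N^+(J)\rangle=\emptyset$.
- **(C3)** Every free variable $u$ satisfies $u\notin\operatorname{int}\langle N(u)\cap C\rangle$ for each district $C$ of $R$ that meets $N(u)$.

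The conditions can be checked in polynomial time. If they fail, the two systems that witness non-identifiability can be chosen smooth, with finitely-valued shared exogenous variables, and arbitrarily $C^1$-close to a linear system with logistic noise.

The idea is as follows. Observations show how the equations of a district behave together when they all receive the same value of each common variable. Equations in different districts can also be studied at different values. Solving for a variable in a new direction requires comparing two equations at different values of that variable. Conditions (C2) and (C3) say that this is never needed within a district.

If $S$ and $T$ are the equations and variables of a union of clusters, then (C1) implies (C2) and (C3); see the end of Appendix B.5. The theorem then reduces to the hedge criterion.

### 3.2 Systems without confounding

**Theorem 8.** Suppose that every cluster has one variable and that no exogenous variable is shared. Then every effect in Definition 2 is identifiable. For an equation $f$ matched to $v$ in the observed system, put
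$$G_f(x)=\mathbb P\big(X_v\le x_v\mid X_{V(f)\setminus\{v\}}=x_{V(f)\setminus\{v\}}\big).$$
If these functions have continuously differentiable versions, then after the intervention $X_A$ has density
$$
\Big|\det\Big(\frac{\partial G_f}{\partial x_u}(x_A,\xi)\Big)_{f\in R,\,u\in A}\Big|. \tag{1}
$$

If the intervention preserves the ordering, the matrix is triangular and (1) is the usual product of conditional densities. In general, (1) has one term for each perfect matching of $(R,A)$, so it also covers feedback loops created by the intervention.

### 3.3 Application to the bathtub and other examples

**Example 2.** In Example 1, let $f_O$ and $f_P$ share an exogenous variable, and consider $\mathrm{do}(f_D,v_D,\xi)$.

For $Y=\{v_O\}$, the districts of $R$ are $\{f_K\}$ and $\{f_O,f_P\}$, and there is no hedge. The only tied cluster is $J=\{v_P\}$. The set $N^+(J)=\{f_P\}$ is tight and has empty interior. Each free variable occurs at most once in each district. The effect is therefore identifiable.

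For $Y=\{v_O,v_P\}$ we have $N^+(J)=\{f_P,o\}$. Since $f_P\to v_P$ after the intervention, Lemma 4 with $g=o$ shows that (C2) fails.

For $Y=\{v_P\}$ we have $R=\{f_P\}$, and $\{f_O,f_P\}$ is a hedge. This agrees with the known fact that monotonicity in an instrument does not identify effects under unrestricted heterogeneity (Hoderlein et al., 2017).

In the next two examples, $f_i$ is the equation matched to $v_i$ in the observed system.

**Example 3.** A randomized dose $v_0$ affects a biomarker $v_1$ and a side effect $v_2$. A hidden trait enters both $f_1$ and $f_2$. Every intervention that preserves the ordering has an identifiable effect. Titrating the dose to a biomarker target is the intervention $\mathrm{do}(f_0,v_1,\xi)$. Its effect on $v_2$ is not identifiable: the free variable $v_0$ is interior to $\{f_1,f_2\}$, so (C3) fails.

**Example 4.** Let the observed ordering have edges $v_0\to v_1\to v_2\to v_3$, $v_1\to v_3$ and $v_0\to v_4$. Let $f_1,f_3$ share one hidden variable and $f_2,f_4$ another. The intervention $\mathrm{do}(f_0,v_3,\xi)$ reverses the edge $v_0\to v_1$ and puts $v_1,v_2$ in a feedback loop.

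Take $Y=\{v_4\}$. There is no hedge, and each free variable occurs at most once in each district. The only tied cluster is $J=\{v_1\}$, and $N^+(J)=\{f_2,f_3\}$ is tight with interior $\{v_2\}$. The effect is identifiable, although all remaining equations are confounded.

## 4 Discussion

### 4.1 Equilibration and structure learning

In the setting of Theorem 8, the Markov ordering graph of Blom et al. (2021) determines which variables occur together in an equation: each variable occurs with its parents. Dash's example shows that deleting edges from this graph can give wrong predictions. Theorem 8 shows that the graph and its conditional distributions nevertheless contain enough information for the right ones. One must know to which vertex the removed equation is matched, and then use (1). One also needs the true graph, since Markov equivalent graphs may give different answers.

### 4.2 The role of the assumptions

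The fixed signs in Definition 1 cannot be dropped. Let $\Lambda$ be the logistic distribution function, let $k$ be smooth with compact support, and let $\varepsilon$ be small. Suppose that a hidden fair coin selects one of the mechanisms
$$\Lambda(x_2-x_1)+\varepsilon k(x)=U,\qquad \Lambda(x_2+x_1)-\varepsilon k(x)=U,$$
where $U$ is uniform on $(0,1)$. The law of $X_2$ given $X_1$ does not depend on $\varepsilon$. When $X_2$ is held at $\xi$, the density of $X_1$ changes by $-\varepsilon\,\partial_1k(x_1,\xi)$.

If the equations of an observed feedback loop are not connected, one can add a shared exogenous variable to the graph. The criterion for the enlarged graph is then sufficient for the original one. We do not claim that it is necessary.

## 5 Conclusion and future work

We determined which perfect interventions on a reversible set of equations have effects that can be computed from observational data. A change of causal ordering is not in itself an obstacle. The obstacles come from its interaction with dependent noise, and they can be found by applying causal ordering to the query graph. Hidden endogenous variables, the combination of several experiments, and rates of estimation remain open.

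## Appendix A. Preliminaries

### A.1 Graph terminology

A matching *orients* a bipartite graph: matched edges become $f\to v$ and all others $v\to f$. For a perfect matching, call two equations equivalent if each has a directed path to the other. A cluster is an equivalence class together with its matched variables. The clusters and the ancestral relations between them do not depend on the matching (Dulmage and Mendelsohn, 1958; Blom et al., 2021). Under any perfect matching of $(F_J,J)$, every vertex of the cluster has a directed path within the cluster to every variable of $J$.

For a union of clusters $D$, let $V_D$ be the set of variables of these clusters. A matrix on $D\times V_D$ that is supported on the edges of $\mathcal B$ is block triangular. Up to sign, its determinant is the product of the determinants of its clusters.

### A.2 Hypertrees

Call a bipartite graph with nodes $N$ and variables $A$ a *hypertree* if $|N|=|A|+1$ and $|\operatorname{int}K|\le|K|-1$ for every nonempty $K\subseteq N$. A *trimming* assigns to each variable $u$ an edge between two distinct nodes of $N(u)$. A *tree* is a trimming that forms a spanning tree on $N$.

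**Lemma 9.** In a hypertree the following hold.

(a) If tight sets $K,K'$ intersect, then $K\cap K'$ and $K\cup K'$ are tight, and $\operatorname{int}(K\cup K')=\operatorname{int}K\cup\operatorname{int}K'$.

(b) For each node $g$, the pair $(N\setminus\{g\},A)$ has a perfect matching. Every such matching matches $K\setminus\{g\}$ with $\operatorname{int}K$ for each tight $K\ni g$. In its orientation, a set $K\ni g$ is tight if and only if it contains all nodes reachable from it.

(c) In this orientation every node reaches $g$, and every directed path from a node to $g$ is part of a tree. In every tree, a tight set $K$ induces a subtree whose edges are $\operatorname{int}K$.

(d) Contracting a tight set $K$ to one node and deleting $\operatorname{int}K$ gives a hypertree. The image of a tight set $K'$ is tight and has interior $\operatorname{int}K'\setminus\operatorname{int}K$.

*Proof.* (a) We have
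$$|K|+|K'|-2\ \ge\ |\operatorname{int}(K\cup K')|+|\operatorname{int}(K\cap K')|\ \ge\ |\operatorname{int}K|+|\operatorname{int}K'|.$$
The outer terms are equal, which forces all three claims.

(b) Any $j\ge1$ variables have at least $j+1$ neighbours, so Hall's theorem gives the matching. It maps $\operatorname{int}K$ into $K\setminus\{g\}$, and onto this set if $K$ is tight. Hence directed paths cannot leave a tight $K\ni g$. Conversely, if they cannot leave $K$, then the $|K|-1$ variables matched to $K\setminus\{g\}$ are interior.

(c) If a node did not reach $g$, the set of nodes that it reaches would have as many interior variables as nodes. To extend a path to a tree, repeatedly attach an uncovered node whose matched variable has a covered neighbour. Finally, the $|K|-1$ edges of $\operatorname{int}K$ lie within $K$ and contain no cycle.

(d) A set containing the new node has the interior of its preimage, minus $\operatorname{int}K$. The interiors of other sets do not change. Now count and use (a). ∎

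## Appendix B. Proofs

### B.1 The query graph and the running time

*Proof of Lemma 4.* Orient the query graph by a perfect matching of $(R,A)$. By the definition of $A$, every vertex reaches $o$. The matching maps $\operatorname{int}K$ injectively into $K\setminus\{o\}$. If $|\operatorname{int}K|=|K|>0$, then $o\notin K$ and no directed path leaves $K$, a contradiction. So the query graph is a hypertree. Since $N$ is tight, Lemma 9(a) and (b) give the result. ∎

To test for a hedge for $C$, start with $D=F$ and repeat two steps until nothing changes:

1. Replace $D$ by its district containing $C$.
2. Delete a terminal cluster of $D$ that is disjoint from $C$, if there is one.

This *pruning* ends with $C$ or with a hedge, and neither step removes an equation of any hedge. So it decides (C1). By Lemma 4, (C2) and (C3) require polynomially many matching and reachability computations.

### B.2 Two identification formulas

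For a union of clusters $D$, put
$$Q[D](x)=\mathbb E\prod_{J:\,F_J\subseteq D}q_J(x_J\mid x_{V(F_J)\setminus J},U).$$
This is the density of the solution of $D$ for $V_D$ when the other variables are held fixed. It is positive and almost everywhere finite. The next lemma is the argument of Tian and Pearl, applied to clusters.

**Lemma 10.** If the district $C$ has no hedge, then the observational distribution determines $Q[C]$ almost everywhere.

*Proof.* The observational density is $Q[F]$. We follow the pruning. Deleting a terminal cluster amounts to integrating out its variables.

To pass from $D$ to one of its districts $D'$, order the clusters of $D$ causally and let $D_i$ be the union of the first $i$. Each $Q[D_i]$ is obtained from $Q[D]$ by integration. Independence gives $Q[D_i]=Q[D_i\cap D']\,Q[D_i\setminus D']$. Hence $Q[D']$ is the product of the ratios $Q[D_i]/Q[D_{i-1}]$ over those $i$ whose cluster lies in $D'$. ∎

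The *sign field* of a function $\phi$ is $s=(1+\operatorname{sgn}\phi)/2$. Let $r_\varepsilon$ be a smooth even probability density with compact support in $(-\varepsilon,\varepsilon)$, and let $\rho_\varepsilon=r_\varepsilon^{\otimes k}$.

**Lemma 11.** Let $\phi_1,\dots,\phi_k$ be a matchable reversible system of random equations in $k$ variables, with sign fields $s_i$. Let $X(z)$ be its solution with offsets $z=(z_1,\dots,z_k)$.

(a) Fix a realization of the equations, and let the $z_i$ be independent with density $\rho_\varepsilon$, where $\varepsilon<\delta$. Then $X(z)$ has density $\sigma\det\big(\partial_j(s_i*\rho_\varepsilon)\big)_{i,j}$.

(b) Let $\Gamma\in[0,1]$ be a random variable. Let $s_0:\mathbb R^k\to[0,1]$ be a random function that is either continuous or the sign field of a $C^1$ function with nonzero gradient at its zeros. Put
$$H(x^0,\dots,x^k)=\mathbb E\Big[\Gamma\prod_{i=0}^k s_i(x^i)\Big],\qquad H_{\eta,\varepsilon}=H*(\rho_\eta\otimes\rho_\varepsilon^{\otimes k}).$$
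Then
$$
\mathbb E[\Gamma s_0(X(0))]=\lim_{\eta\to0}\lim_{\varepsilon\to0}\int\Big|\Big(\det\big(\partial/\partial x^i_j\big)_{i,j=1}^kH_{\eta,\varepsilon}\Big)(x,\dots,x)\Big|\,dx. \tag{2}
$$

No independence between $\Gamma,s_0,\dots,s_k$ is assumed.

*Proof.* (a) Choose a variable $j(i)$ that occurs in $\phi_i$. By reversibility, the zero set of $\phi_i$ is a $C^1$ graph $x_{j(i)}=\gamma_i(x)$, where $\gamma_i$ does not depend on $x_{j(i)}$. Negating $\phi_i$ negates both $\sigma$ and row $i$ of the matrix, so we may assume that $\phi_i>0$ above the graph.

Condition on all offset coordinates except $t_i=z_{i,j(i)}$, and put $\Theta_i(x)=x_{j(i)}-\gamma_i(x+z_i)$. The equations become $\Theta(x)=-t$. At a solution, $\nabla\Theta_i(x)$ is a positive multiple of $\nabla\phi_i(x+z_i)$. So $\Theta$ maps the preimage of $(-\delta,\delta)^k$ diffeomorphically onto this cube, with Jacobian sign $\sigma$. The conditional density of $X(z)$ is therefore
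$$\sigma\det(\partial_j\Theta_i)\prod_i r_\varepsilon(\Theta_i)=\sigma\det\big(\partial_j\,\mathbb E_{t_i}s_i(x+z_i)\big).$$
Row $i$ depends on the offsets only through $z_i$, and it is locally bounded. Averaging over the remaining offsets thus commutes with the determinant and with the derivatives.

(b) By (a) and Fubini's theorem, the integral in (2) equals $\mathbb E[\Gamma\,(s_0*\rho_\eta)(X(z))]$, where $z$ is independent of everything else. The absolute value only supplies the constant sign $\sigma$. By the implicit function theorem and uniqueness, $X(z)\to X(0)$ as $z\to0$. The function $s_0*\rho_\eta$ is continuous and tends to $s_0$ everywhere; at a regular zero the limit is $1/2$ because $\rho_\eta$ is even. Apply bounded convergence twice. ∎

### B.3 Sufficiency of the criterion

Assume (C1)–(C3), and fix two positive reversible systems with the same observational distribution. All constructions below are applied to both. Give the observer the function $s_o=\psi(x_Y)$, where $\psi:\mathbb R^Y\to[0,1]$ is continuous. The variables in $T$ are always evaluated at $\xi$. We show that $\mathbb E\psi(X_Y)$ after the intervention is the same for both systems, by contracting the query graph to a single node.

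To *eliminate* a tight set $K$, choose a root $g\in K$, with $g=o$ if $o\in K$. Solve $K\setminus\{g\}$ for $\operatorname{int}K$ and substitute the result in $\phi_g$, or in $s_o$ if $g=o$. The resulting function belongs to the contracted node. Solutions are measurable in the exogenous variables because they are unique solutions of Borel equations.

**Lemma 12.** Elimination preserves reversibility, the continuity of $s_o$, and the value of $s_o$ at the solution of the equations.

*Proof.* The substituted functions are $C^1$ by the implicit function theorem, and substitution does not change the solution. It remains to consider a matchable pair $(F',V')$ in which $F'$ contains the new equation.

The variable matched to the new equation occurs in some $f\in K$, and $(K\setminus\{f\},\operatorname{int}K)$ is matchable by Lemma 9(b). Replacing the new equation by $K$ and adding $\operatorname{int}K$ to $V'$ therefore gives a matchable pair of the old system. An offset of the new equation is a common offset of the non-interior variables in the equations of $K$. So the solutions of the two pairs correspond. By the Schur complement formula, the new Jacobian determinant is a quotient of two old ones, up to a fixed sign. Its sign is therefore fixed. ∎

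**The induction hypothesis.** First eliminate $F_J$ for each loose cluster $J$. This set is tight, with interior $J\setminus\{v\}$, where $v$ is the exit. After multiplication by a fixed sign, the new equation has sign field $(1+\operatorname{sgn}(x_v-X_v))/2$. Here $X_v$ is the solution of the cluster as a function of its inputs.

Every remaining variable of $A$ is now free or belongs to a tied cluster. At this and each later stage, an *assignment* $a$ gives a value $a_{f,u}$ for every free $u$ and every $f\in N(u)$. It is *admissible* if $a_{f,u}=a_{f',u}$ whenever some tight set contains $f$ and $f'$ and does not have $u$ in its interior.

Given $a$, let each node $f$ use $a_{f,u}$ as the value of $u$. Solve the tied clusters for their own variables in causal order, and put
$$H(a)=\mathbb E\prod_f s_f .$$
The product runs over all nodes outside the tied clusters, including $o$. We maintain two statements.

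- **(I1)** The remaining tied clusters satisfy (C2).
- **(I2)** The two systems have the same $H(a)$ for every admissible $a$.

By Lemma 9(d), each contraction that we perform preserves (I1). The same lemma shows that an admissible assignment after a contraction lifts to admissible values of the surviving variables before it. The lift gives all nodes of the contracted set the values of the new node.

**The initial stage.** Statement (I1) follows from (C2). By (C3) and Lemma 9(d), an admissible assignment gives each free variable one value per district.

Consider a split system in which every cluster of $R$ is solved for its own variables. Solutions of tied clusters are passed on to all equations in which they occur. For every other variable that a district uses but does not itself solve for, the district receives its own input value. By Definition 6, the solution of a loose cluster is not used elsewhere in its district.

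The solution of this acyclic system of clusters has density $\prod_C Q[C]$, with each factor evaluated at its own inputs. By Lemma 10, its law is the same for both systems for almost all input values. Solutions are continuous in the inputs, so the laws agree for all input values. Now $H(a)$ is the expectation of a fixed function of this solution, namely $\psi$ times the sign fields of the exits. This proves (I2).

**Step of type 1.** Suppose that a tied cluster has $N^+(J)=\{g\}$. Then $F_J\cup\{g\}$ is tight with interior $J$. Eliminate it with root $g$. If $g$ belongs to another tied cluster, the new node takes its place. That cluster comes after $J$, so its internal graph is unchanged and the causal order remains valid. The definition of $H$ already involved solving $F_J$ for $J$. Hence the new $H$ is the old $H$ at the lifted assignment, and (I2) persists.

**Step of type 2.** Suppose that $K$ is minimal among tight sets with at least two nodes, and that it contains no equation of a tied cluster. Then its interior variables are free. By Lemma 9(a), a tight set that contains two nodes of $K$ contains all of $K$. Admissibility therefore imposes no constraint on the values of the variables in $\operatorname{int}K$.

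Eliminate $K$ with root $g$. Fix an admissible assignment for the new stage and lift it. Complete the lift by arbitrary values $x^f$ of the interior variables, one vector for each $f\in K$. Neither the solutions of the tied clusters nor the product $\Gamma$ of the factors outside $K$ depends on these values. By (I2), the function
$$(x^f)_{f\in K}\mapsto\mathbb E\Big[\Gamma\prod_{f\in K}s_f(x^f)\Big]$$
is the same for both systems. The new value of $H$ is $\mathbb E[\Gamma s_g(X)]$, where $X$ solves $K\setminus\{g\}$ for $\operatorname{int}K$. Every node of $K$ has an interior neighbour by Lemma 9(c), so Lemma 11(b) applies. Formula (2) shows that (I2) persists.

**Lemma 13.** If (I1) holds and more than one node remains, then one of the two steps is possible.

*Proof.* Suppose that no step of type 1 is possible. It suffices to find a tight set with at least two nodes and no tied equation, since we can then pass to a minimal one. If there are no tied clusters, take $N$.

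Otherwise take a tree and delete the edges of the $n\ge1$ tied variables. There are $n+1$ components and $n$ tied equations, so some component $L$ contains no tied equation. A deleted edge has an end in $L$, so $L$ meets $N^+(J)$ for some tied $J$. Among these clusters, choose $J$ so that $K=\langle N^+(J)\rangle$ is smallest. We have $|K|\ge2$, and we claim that $K\subseteq L$.

If not, Lemma 9(c) gives a deleted edge $u\in\operatorname{int}K$ with an end $g\in L\cap K$. Let $J'$ be the cluster of $u$. Then $g\in N^+(J')$. Put $K'=\langle N^+(J')\rangle$. By (I1), the interior of $K'\cup F_{J'}$ contains the disjoint sets $\operatorname{int}K'$ and $J'$. Counting shows that $K'\cap F_{J'}=\emptyset$ and that $K'\cup F_{J'}$ is tight.

By Lemma 9(b), a perfect matching of $(N\setminus\{g\},A)$ therefore matches $F_{J'}$ with $J'$. In its orientation, $u$ reaches every variable of $J'$, and no directed path leaves $K$. Hence $J'\subseteq\operatorname{int}K$. It follows that $K\supseteq K'\cup F_{J'}\supsetneq K'$, contrary to the choice of $J$. ∎

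Each step reduces the number of nodes. When only $o$ remains, Lemma 12 shows that $H$ equals $\mathbb E\psi(X_Y)$ after the intervention. By (I2), the two systems agree on this value. Since $\psi$ was arbitrary, the criterion is sufficient.

### B.4 Construction of counterexamples

Choose linear forms $\ell_f$ on $\mathbb R^{V(f)}$ such that every matchable pair has a nonzero coefficient determinant. Generic coefficients have this property. Let $\Lambda$ be the logistic distribution function. Let $\mathcal A_f$ consist of the functions $\Lambda'(\ell_f)h$, where $h$ is smooth and bounded together with all its derivatives. This space contains the smooth functions with compact support and the derivatives of $\Lambda(\ell_f)$. It is closed under differentiation and under multiplication by sines and cosines of coordinates.

For $G_f=\Lambda(\ell_f)+\Lambda'(\ell_f)h$ with $|h|<1$ we have
$$\operatorname{logit}G_f=\ell_f+\log\big(1+(1-\Lambda(\ell_f))h\big)-\log\big(1-\Lambda(\ell_f)h\big).$$
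We use the equations $\operatorname{logit}G_f(x)=U_f$, where $U_f$ is private logistic noise. The function $h$ is $C^1$-small and may depend on finitely-valued shared variables. By the contraction principle, such a system is reversible and has the signs of the linear system. Given the shared variables, the solution of a matchable pair has the positive density $\sigma\det(\partial_uG_f)$. So the system is also positive.

**Notation.** Give each equation its own copy $x^f$ of its variables. For $D\subseteq F$, let $\mathcal A_D$ consist of the finite sums of products $\prod_{f\in D}k_f(x^f)$ with $k_f\in\mathcal A_f$.

Introduce indeterminates $\zeta_{f,u}$ for $u\in V(f)$, and put $\zeta_{f,u}=0$ otherwise. For a polynomial $p$, the operator $p(\partial)$ is obtained by substituting $\partial/\partial x_u^f$ for $\zeta_{f,u}$. We write $[p]\kappa$ for $p(\partial)\kappa$ evaluated on the diagonal $x^f=x_{V(f)}$. For a union of clusters $D$, define
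$$m_D=\det(\zeta)_{D\times V_D},\qquad\text{and let}\qquad \Delta=\det(\zeta)_{R\times A}.$$
Up to fixed signs, the observational density of $X_V$ and the interventional density of $X_A$ are
$$
[m_F]\,\mathbb E\prod_{f\in F}G_f(x^f)\qquad\text{and}\qquad[\Delta]\,\mathbb E\prod_{f\in R}G_f(x^f). \tag{3}
$$

Suppose that $u$ occurs in distinct equations $f$ and $g$. Write $p'=\partial p/\partial\zeta_{f,u}-\partial p/\partial\zeta_{g,u}$. If $p$ has degree at most one in column $u$, the product rule gives
$$
[p]\big(\sin(x_u^f-x_u^g)\,\kappa\big)=[p']\kappa. \tag{4}
$$
For $\kappa\in\mathcal A_D$ and $\theta_u=\sum_{f\in D}\zeta_{f,u}$, the chain rule gives
$$
[\theta_up]\kappa=\partial_u[p]\kappa. \tag{5}
$$

A *base* is a system of the above form whose functions $G_f^0$ are not random.

**Lemma 14.** Fix a base. Let $D_1,\dots,D_n$ be connected sets that intersect pairwise, and let $\kappa_j\in\mathcal A_{D_j}$. For all small $\varepsilon>0$ there is a system of the above form such that, for every $F'\subseteq F$,
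$$\mathbb E\prod_{f\in F'}G_f=\prod_{f\in F'}G_f^0+\varepsilon\sum_{j:\,D_j\subseteq F'}\kappa_j\prod_{f\in F'\setminus D_j}G_f^0 .$$

*Proof.* By repeating sets, we may assume that $\kappa_j=\prod_{f\in D_j}k_{j,f}$. For each $j$, take a spanning tree of $D_j$ whose edges join equations with a shared exogenous variable. For each edge, let that variable carry an independent fair sign. Let $\omega_{j,f}$ be the product of the signs of tree $j$ at $f$, and put
$$G_f=G_f^0+\sum_{j:\,f\in D_j}\varepsilon^{1/|D_j|}\,\omega_{j,f}\,k_{j,f}.$$
For $B\subseteq D_j$, the mean of $\prod_{f\in B}\omega_{j,f}$ is one if $B=\emptyset$ or $B=D_j$, and zero otherwise. Expand the product. Since the $D_j$ intersect pairwise, a surviving term uses at most one of them. ∎

Let $\mathcal Z$ be the space of real matrices $(\zeta_{f,u})_{f\in R,\,u\in V(f)}$ in which every column $u\in A\setminus Y$ sums to zero. A trimming of the query graph specifies such columns for all $u\in A$: represent the edge $\{f,g\}$ by $e_f-e_g$, with $e_o=0$. This gives a reduced incidence matrix, so
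$$
\Delta=\pm1\ \text{at a tree},\qquad\Delta=0\ \text{at any other trimming}. \tag{6}
$$
In particular, $\Delta$ is not identically zero on $\mathcal Z$.

**Lemma 15.** Let $p$ be a homogeneous polynomial that is not identically zero on $\mathcal Z$. Then there are smooth, compactly supported real functions $\psi$ and $k_f$, $f\in R$, such that
$$\int\psi(x_Y)\,\Big([p]\prod_{f\in R}k_f\Big)(x_A,\xi)\,dx_A\ne0 .$$

*Proof.* Choose $\zeta\in\mathcal Z$ with $p(\zeta)\ne0$. Choose smooth, compactly supported $\chi_f\ge0$ that are positive at $(x_A,x_T)=(0,\xi)$. Put $k_f=\chi_f\exp(\mathrm i\lambda\sum_u\zeta_{f,u}x^f_u)$. On the diagonal, the total phase does not depend on $x_{A\setminus Y}$. At $x_Y=0$, the integral of $[p]\prod_f k_f$ over $x_{A\setminus Y}$ therefore has modulus
$$\lambda^{\deg p}\,|p(\zeta)|\int\prod_f\chi_f\,dx_{A\setminus Y}+O(\lambda^{\deg p-1}).$$
This is nonzero for large $\lambda$. By multilinearity, some choice of real and imaginary parts of the $k_f$ also gives a nonzero value. Take $\psi\ge0$ concentrated near $0$. ∎

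Let $C$ be a district of $R$. Call $\beta\in\mathcal A_C$ *visible* if
$$
\int\psi(x_Y)\,[\Delta]\Big(\beta\prod_{f\in R\setminus C}k_f\Big)(x_A,\xi)\,dx_A\ne0 \tag{7}
$$
for some bounded continuous $\psi$ and some $k_f\in\mathcal A_f$.

In (7), replace each $k_f$ by $\Lambda(\ell_f)+t_fk_f$. The integral still converges, because the integrand is bounded by a multiple of $\prod_{f\in R}\Lambda'(\ell_f)$. It is a polynomial in $(t_f)$ whose top coefficient is (7), so it is nonzero for some arbitrarily small $(t_f)$. Hence, for visible $\beta$, there is a base arbitrarily close to the linear system such that the perturbation $\beta$ in Lemma 14 changes the interventional law of $X_Y$. It remains to keep the observational law fixed.

**Lemma 16.** If (C1) fails, the effect is not identifiable.

*Proof.* Let $D$ be a hedge for $C$. Lemma 15 with $p=\Delta$ gives a visible $\beta=\prod_{f\in C}k_f$. Choose a base as above. We will construct $\gamma\in\mathcal A_D$ with
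$$
[m_D]\gamma=-[m_D]\Big(\beta\prod_{f\in D\setminus C}G_f^0\Big). \tag{8}
$$
Given $\gamma$, apply Lemma 14 to $(C,\beta)$ and $(D,\gamma)$. Since $m_F=\pm m_Dm_{F\setminus D}$, equations (3) and (8) show that the observational density is that of the base. The set $D$ is connected and strictly contains a district of $R$, so $D\not\subseteq R$. Hence $\gamma$ does not enter the interventional density, while $\beta$ changes the law of $X_Y$.

Let $J_1,\dots,J_r$ be the terminal clusters of $D$, and choose $f_i\in F_{J_i}\cap C$. Up to sign, the right side of (8) is a product of Jacobian determinants, one for each cluster. Each row of the cofactor matrix of a Jacobian has zero divergence. So the factor for $J_i$ equals $\sum_{u\in J_i}\partial_u(k_{f_i}\operatorname{cof}_{f_i,u})$. The variables of $J_i$ occur in no other factor. The right side of (8) is therefore a finite sum of terms
$$\partial_{u_1}\cdots\partial_{u_r}[1]\alpha,\qquad u_i\in J_i,\quad\alpha\in\mathcal A_D .$$
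It suffices to represent one such term in the form $[m_D]\gamma$.

Orient $(D,V_D)$ by a perfect matching $M$. Every equation reaches some $u_i$. For each other $u\in V_D$ we can thus choose a successor $c(u)\in D$ such that the edges $M(u)\to c(u)$ form a spanning forest directed towards $M(u_1),\dots,M(u_r)$. Directed paths cannot leave a terminal cluster, so the $i$-th tree contains $F_{J_i}$. Put
$$t=\prod_{u\in V_D\setminus\{u_1,\dots,u_r\}}\sin\big(x_u^{M(u)}-x_u^{c(u)}\big).$$
Then $t\alpha\in\mathcal A_D$. By (4), $[m_D](t\alpha)=[p]\alpha$, where $p$ is obtained from $m_D$ by replacing these columns by $e_{M(u)}-e_{c(u)}$. Summing the rows of each tree shows that $p=\pm\theta_{u_1}\cdots\theta_{u_r}$. By (5), $\pm t\alpha$ represents the required term. ∎

Now assume (C1), and put $m=m_R$. A *direction* is a triple $(u,f,g)$, where $f\neq g$ lie in one district of $R$ and both contain $u$. A prime denotes the corresponding derivative, as in (4). This derivative is tangent to $\mathcal Z$.

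**Lemma 17.** If the effect is identifiable, then
$$
\Delta'm=\Delta m'\quad\text{on }\mathcal Z,\text{ for every direction}. \tag{9}
$$

*Proof.* Suppose that (9) fails for a direction $(u,f,g)$ in the district $C$. We have $m=\pm m_Cm_{R\setminus C}$ and $m_{R\setminus C}'=0$. So the homogeneous polynomial $p=\Delta'm_C-\Delta m_C'$ is not identically zero on $\mathcal Z$. Take $k_f$ from Lemma 15, put $\kappa=\prod_{f\in C}k_f$, and define
$$\beta=\sin(x_u^f-x_u^g)\,m_C(\partial)\kappa-m_C'(\partial)\kappa\in\mathcal A_C .$$
By (4),
$$[m_C]\beta=0,\qquad[\Delta]\Big(\beta\prod_{h\in R\setminus C}k_h\Big)=[p]\prod_{h\in R}k_h .$$
So $\beta$ is visible. Choose a base as above and apply Lemma 14 to $(C,\beta)$. Since $m_F=\pm m_Cm_{F\setminus C}$, the observational density is that of the base. The interventional law of $X_Y$ differs. ∎

### B.5 Necessity of the criterion

**Lemma 18.** Conditions (C1) and (9) imply (C2) and (C3).

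*Proof.* We work in the ring of polynomial functions on $\mathcal Z$. The space $\mathcal Z$ is a product of column spaces, so this ring has unique factorization and is graded by the degree in each column. Write $m_J$ for $m_{F_J}$. For $u\in T$ occurring in $R$, let $N(u)$ consist of $o$ and the equations of $R$ that contain $u$.

Let $J$ be a cluster of $R$. Call $u\in J$ an *outlet* if $N(u)\not\subseteq F_J$. There is an outlet, since otherwise $J\subseteq\operatorname{int}F_J$. Let $u$ be an outlet and $h\in N(u)\setminus F_J$. Every vertex of the cluster reaches $u$. So $J$ has a trimming $\tau(u,h)$ that is a spanning tree on $F_J\cup\{h\}$, in which $u$ is the only edge at $h$. At this trimming $m_J=\pm1$. In particular, $m\ne0$.

*Step 1: if $J$ is tied, then $m_J$ divides $\Delta$.* Write $\Delta/m=a/b$ in lowest terms. By (9), $a'b=ab'$. Hence $b$ divides $b'$, and so $b'=0$ in every direction. The same holds for every factor of $b$.

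Suppose that $b$ and $m_J$ have a nonconstant common factor. It involves some column $u\in J$. Since $m_J$ is linear in this column, the complementary factor of $m_J$ does not involve it. Hence $m_J'=0$ in all directions $(u,\cdot,\cdot)$. Since $m_J$ only uses the rows $F_J$, which lie in one district, it vanishes whenever $\lambda_u=\sum_{f\in F_J}\zeta_{f,u}$ does. Thus $m_J$ is $\lambda_u$ times a nonzero polynomial in the other columns.

If $J$ had an outlet $u^*\ne u$, then at $\tau(u^*,h)$ we would have $\lambda_u=0$ and $m_J\ne0$, which is impossible. If $u$ occurred in an equation $g\notin F_J$ of the same district, then a direction $(u,f,g)$ with $f\in F_J$ would give $\lambda_u'=1$ and $m_J'\ne0$, which is also impossible. So $J$ is loose with exit $u$, a contradiction. Hence $m_J$ is coprime to $b$. Since it divides $am=b\Delta$, it divides $\Delta$.

*Step 2: condition (C2).* Let $J$ be tied. By Step 1 and a comparison of degrees, $J\subseteq A$ and $\Delta=m_J\Delta_1$, where $\Delta_1$ does not involve the columns in $J$.

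Take any tree and delete the edges $J$. This leaves a forest $\Phi$ with $|J|+1$ components, at which $\Delta_1\ne0$. For each $h\in N^+(J)$ choose an adjacent $u\in J$. By (6), $\Phi\cup\tau(u,h)$ is a tree. So the $|J|+1$ nodes of $F_J\cup\{h\}$ lie in different components of $\Phi$. All of $N^+(J)$ therefore lies in the one component that misses $F_J$. We have shown:

$(*)$ In no tree does the path between two nodes of $N^+(J)$ use an edge of $J$.

Fix $g\in N^+(J)$ and an adjacent $u\in J$. In the tree $\Phi\cup\tau(u,g)$, match each node other than $g$ to the first edge on its path to $g$. This is a perfect matching of $(N\setminus\{g\},A)$ that matches $F_J$ with $J$.

Suppose that $J$ meets $\operatorname{int}\langle N^+(J)\rangle$. By Lemma 4, some $h\in N^+(J)$ has a directed path to $F_J$. This path avoids $g$, which has no outgoing edge. Stop it at its first node in $F_J$, and continue along $\tau(u,g)$ to $g$. By Lemma 9(c), the resulting path is part of a tree. This contradicts $(*)$.

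*Step 3: condition (C3).* Let $u$ be free and let $C$ meet $N(u)$. If $u$ is the exit of a cluster $J$ in $C$, then $N(u)\cap C\subseteq F_J$. The set $F_J$ is tight with interior $J\setminus\{u\}$, so the condition holds.

Otherwise $m$ involves no $\zeta_{f,u}$ with $f\in C$. By (9), $\Delta'=0$ in every direction $(u,f,g)$ in $C$. Suppose that $u\in\operatorname{int}\langle N(u)\cap C\rangle$, and fix $g\in N(u)\cap C$. By Lemma 4 there is a directed path $f\to\dots\to u\to g$ with $f\in N(u)\cap C$ and $f\neq g$. Extend it to a tree. Reassigning $u$ to the edge $\{f,g\}$ gives another tree. At this tree, linearity in column $u$ and (6) give $\Delta'=\pm\Delta=\pm1$, a contradiction. ∎

Lemmas 16–18 prove that the criterion is necessary, with counterexamples of the stated form. Together with Appendices B.1 and B.3, this proves Theorem 7.

If the intervention targets a union of clusters, then $A=V_R$ and $\Delta=\pm m$. In that case (9) is trivial, and Lemma 18 shows that (C1) implies (C2) and (C3).

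### B.6 The determinant formula

*Proof of Theorem 8.* All connected sets are singletons. Hence there are no hedges, all clusters of $R$ are loose, and (C3) holds. Theorem 7 gives identifiability.

Normalize each $\phi_f$ so that it is positive when its observationally matched variable exceeds the solution. Then $\mathbb Es_f$ is a version of $G_f$. It is continuous, because the solution is continuous in its inputs and has no atoms. By positivity, it is the given $C^1$ version.

Apply Lemma 11(a) to $(R,A)$ at $x_T=\xi$, and average over the exogenous variables. The rows of the determinant are independent, so $X(z)$ has density $\sigma\det\big(\partial_u(G_f*\rho_\varepsilon)\big)$. As $\varepsilon\to0$, this nonnegative function converges locally uniformly to (1), while $X(z)\to X(0)$. Integrating continuous functions with compact support shows that (1) is the density of $X(0)$. ∎
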